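# The Position Bias of Optimal Next-Token Prediction on Mixing Gibbs Sources with Heavy-Tailed Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models weight the two ends of their context more than its interior, and existing theories trace this to the causal Transformer architecture. We determine the position bias of the optimal next-token predictor, which has no architecture. The text is a stationary Gibbs source on any finite vocabulary, with arbitrary local interactions and a heavy-tailed interaction between $r$-grams. We assume a mixing condition. For tails $k^{-s}$ we prove it at every coupling strength when $s>2$, and at weak long-range coupling when $s>1$.

We find the leading-order effect of each distant token, uniformly over inputs. For nondegenerate tails, the loss from hiding the first token, divided by the loss from hiding an interior token at nearly the same distance, converges to an explicit number $\rho$. This number is the variance of a feature count divided by its Efron–Stein bound. It can be arbitrarily large or small, and it exceeds one for every mixing source with attractive power-law dot-product interactions. For scalar embeddings with such interactions, the gradient profile of every sufficiently long input has a single valley, at a position of order $n^{1/s}$. Models of any architecture inherit the ratio $\rho$ if their excess loss is $o(n^{-2s})$.

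## 1 Introduction

The influence of a token on a language model's prediction depends on its position. Recent tokens matter most, the first tokens matter more than their distance suggests, and the positions between them form a trough. This shape is associated with the Lost-in-the-Middle phenomenon (Liu et al., 2024).

Herasimchyk et al. (2026) explain the shape by residual-aware attention rollout. In their account, causal masking moves influence toward the start, while residual paths and positional encodings keep it near the end. The rollout agrees well with influence measured in pretrained models.

Their theory deliberately leaves out the training objective, but the models they measure were trained to predict text. This raises a prior question: **what profile should a perfect predictor have?** The answer is needed to decide whether primacy is evidence about the architecture, and whether better training should remove it.

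We answer this question for a broad class of discrete sources with summable correlations. An interior token has observed neighbors on both sides, so it contributes only what they do not reveal. The first token is less redundant, and it also carries information about the text before the window. We show that the net effect is measured by a ratio of two variances. In the simplest case, one scalar feature of a token carries the long-range dependence, and the ratio is

$$
\rho=\frac{1+2\sum_{k\ge1}\operatorname{corr}(k)}{1-R^2}.\tag{1}
$$

Here $\operatorname{corr}$ is the autocorrelation of the feature, and $R^2$ is the fraction of its variance explained by all other tokens. The numerator measures burstiness, a familiar property of word counts (Church and Gale, 1995).

The paper makes four contributions, each under the mixing condition of Section 3.

- **The optimal influence profile.** For any finite vocabulary, any local interactions and a heavy-tailed $r$-gram interaction, we obtain the leading term at every distant position and the decay of the boundary effect (Theorem 5.2).
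- **A criterion for primacy.** For nondegenerate tails, the limiting ratio exceeds one exactly when a feature count violates the Efron–Stein inequality. Attractive power-law dot-product sources always violate it. Other sources make the first token less useful than interior tokens (Corollaries 5.3–5.5).
- **An exact U-shape.** For scalar attractive sources with log-convex coupling, the gradient profile is log-convex for every input and length. Subexponential decay forces an interior minimum in long contexts, whereas weak exponential coupling gives a monotone profile (Theorem 4.1).
- **Consequences for any architecture.** Nearly optimal models inherit the ratio. When $\rho>1$, removing primacy has a cost in loss (Section 6).

## 2 Related work

**Architectural theories.** Wu et al. (2025) prove that attention-only causal rollout collapses onto the first token. Herasimchyk et al. (2026) add layerwise residual mixing and give conditional certificates for a U-shape. Chowdhury (2026) derives closed forms for uniform attention. Duerinckx et al. (2026) prove a U-shaped retrieval profile for a simplified attention dynamics, with independent tokens and a smallness condition on depth. Huan and Yuan (2026) give counterexamples to unconditional shape claims. These works analyze a given network, whereas we fix the text distribution and optimize over all predictors.

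**Training demands.** Salvatore et al. (2025) argue experimentally that position bias is an adaptation to retrieval tasks. In their experiments primacy also depends on an autoregressive architecture. Our mechanism does not.

**Linear prediction.** End effects are classical for long-memory Gaussian processes (Hosking, 1981; Gripenberg and Norros, 1996). The idea that the oldest observations stand in for the unseen past comes from that literature. Inoue (2000) finds the asymptotics of the partial autocorrelation, which is the linear counterpart of our first-token formula. Inoue and Kasahara (2006) represent all finite predictor coefficients. Our predictors are nonlinear, and our sources do not have long memory.

**Gibbs measures.** Uniqueness in one dimension under a finite first moment goes back to Ruelle (1968). We use the block method of Dobrushin and Shlosman (1985), a covariance bound in the style of Föllmer (1982), and the martingale decomposition of Gordin (1969). In subcritical long-range Potts models, distant correlations are carried by one long bond (Aoun, 2021). Our expansion applies that principle under conditioning on an arbitrary context, with interactions of any sign.

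## 3 Notation and problem setup

**Tokens and interactions.** Let $\mathcal V$ be a finite vocabulary and fix $r\ge1$. For $x\in\mathcal V^{\mathbb Z}$, let $w_i=(x_i,\dots,x_{i+r-1})$ be the $r$-gram at position $i$. Consider the formal log-weight

$$
H(x)=\sum_{i\in\mathbb Z}\sum_{k\ge0}U_k(w_i,w_{i+k}),\qquad \sum_k\|U_k\|_\infty<\infty .
$$

The source $X$ is a Gibbs measure for $H$. That is, given the tokens outside a finite set $\Lambda$, the tokens inside have probability proportional to the exponential of the terms that involve $\Lambda$. Such measures exist, and limit points of finite-volume measures are Gibbs (Georgii, 2011). The term $U_0$ alone can represent any positive Markov model of order $r-1$.

**Mixing.** Write $E_\Lambda$ and $\operatorname{Cov}_\Lambda$ for expectation and covariance given the tokens *outside* $\Lambda$. Let $\delta_i(F)$ be the largest change in $F$ caused by changing token $i$ alone.

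**Assumption 3.1 (Summable mixing).** There is an even summable function $\Gamma\ge0$ such that, for every finite $\Lambda$, continuous $F$ and site $u$,

$$
\delta_u(E_\Lambda F)\le\sum_i\Gamma(u-i)\,\delta_i(F).\tag{2}
$$

**Proposition 3.2 (When mixing holds).** Assumption 3.1 holds if $\sum_k k\|U_k\|_\infty<\infty$. For any such $U$ and any summable interaction $U'$, it also holds for $U+\beta U'$ for all sufficiently small $\beta\ge0$, with a common $\Gamma$.

We impose Assumption 3.1 from now on. By Lemma A.1, the source is then unique, hence stationary, and has summable correlations.

**Influence.** The context is $W=\{1,\dots,n\}$ and the target is $Y=X_{n+1}$. The optimal predictor is the conditional law $p(y\mid x_W)$. Let $h_n$ be its cross-entropy loss. The influence of position $j$ is the increase in optimal loss when that token is hidden:

$$
L_n(j)=\mathbb E\log\frac{p(Y\mid X_W)}{p(Y\mid X_{W\setminus j})}.
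$$

This is a version of token blank-out in which the token is marginalized rather than set to zero. Stationarity gives $L_n(1)=h_{n-1}-h_n$.

## 4 Finite-context influence: two forces

We begin with a case in which the shape can be determined for every input. Identify tokens with real embeddings, with $|\mathcal V|\ge2$. Take $r=1$, arbitrary $U_0$, and

$$
U_k(a,b)=\beta J(k)\,ab\qquad(k\ge1),
$$

where $\beta>0$ and $J$ is positive, summable and log-convex. Examples are power laws and mixtures of exponentials. The ratio $J(k+1)/J(k)$ is nondecreasing, with a limit $q\le1$.

The context enters $p(y\mid x_W)$ only through the fields $\beta\sum_{j\in W}J(|i-j|)x_j$ at the hidden sites $i$. These fields make sense for real $x_j$, so we can define the gradient influence $g_j(x)=\partial_{x_j}\mathbb E[Y\mid x_W]$. For two tokens, this is a constant multiple of the gradient score of Herasimchyk et al. (2026). Differentiating gives

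$$
g_j(x)=\beta\sum_{i\le0}J(j-i)\,c_i+\beta\sum_{k>n}J(k-j)\,c_k,
\qquad c_i=\operatorname{Cov}(Y,X_i\mid x_W).\tag{3}
$$

We will see that $c_i\ge0$. Thus the hidden past contributes a decreasing term, and the target and its future contribute an increasing term.

**Theorem 4.1 (Single valley).** For these sources, under Assumption 3.1, the following hold for every input $x$ and every $n\ge3$. All constants are independent of $x$ and $n$.

1. The profile $j\mapsto g_j(x)$ is positive, log-convex and strictly convex.
2. **Subexponential decay gives a U-shape.** If $q=1$, there is $n_0$ such that $g_1>g_2$ and $g_{n-1}<g_n$ whenever $n\ge n_0$.
3. **Weak exponential coupling does not.** If $q<1$ and $\beta$ is sufficiently small, the profile is strictly increasing.
4. If $J(k)=k^{-s}$ with $s>1$, every minimizer lies between $cn^{1/s}$ and $Cn^{1/s}$, where $c,C>0$.

## 5 Long-context influence

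We now allow any vocabulary, any $r$, and interactions of any sign.

**Assumption 5.1 (Heavy tail).** There is a positive, nonincreasing, summable $J$ with $J(k+1)/J(k)\to1$, such that $U_k/J(k)$ converges as $k\to\infty$.

Every kernel on a finite set factorizes, so we write the limit as $\langle\varphi(w),\psi(w')\rangle$ with $\varphi,\psi:\mathcal V^r\to\mathbb R^d$. Let $\varphi_i$ and $\psi_i$ be these features of the $r$-gram at $i$. Define

$$
\Sigma_\varphi=\sum_{k\in\mathbb Z}\operatorname{Cov}(\varphi_0,\varphi_k),\qquad
D^\varphi=\sum_i\bigl(\varphi_i-E_{\{0\}}\varphi_i\bigr),\qquad
\mathcal E_{\varphi\psi}=\mathbb E\bigl[D^\varphi(D^\psi)^\top\bigr].
$$

Thus $\Sigma_\varphi$ is the covariance per token of the feature count. The matrix $\mathcal E_{\varphi\varphi}$ is the covariance left in that count when only one token is masked. Also define

$$
\begin{aligned}
A_j&=\sum_i\Bigl(\mathbb E[\varphi_i\mid X_t,\ t\ge1]-\mathbb E[\varphi_i\mid X_t,\ t\ge1,\ t\ne j]\Bigr),\\
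B_n&=\sum_k\Bigl(\mathbb E[\psi_k\mid X_t,\ t\le n+1]-\mathbb E[\psi_k\mid X_t,\ t\le n]\Bigr).
\end{aligned}
$$

These series converge uniformly by Lemma A.2. They measure what token $j$ reveals about the count of $\varphi$, and what the target reveals about the count of $\psi$.

**Theorem 5.2 (Optimal influence profile).** Suppose Assumptions 3.1 and 5.1 hold, and put $m=n+1-j$.

1. **Every input.** As $m\to\infty$, uniformly in $j\ge1$ and $x\in\mathcal V^{\mathbb Z}$,
$$
\log\frac{p(x_{n+1}\mid x_W)}{p(x_{n+1}\mid x_{W\setminus j})}
=J(m)\bigl(\langle A_j(x),B_n(x)\rangle+o(1)\bigr).
$$
2. **The profile.** With the same uniformity in $j$,
$$
L_n(j)=\tfrac12J(m)^2\bigl(\kappa_j+o(1)\bigr),\qquad
\kappa_j=\mathbb E\bigl[A_j^\top\Sigma_\psi A_j\bigr].
$$
The boundary and interior values are
$$
\kappa_1=\operatorname{tr}(\Sigma_\varphi\Sigma_\psi),\qquad
\kappa_\infty:=\lim_{j\to\infty}\kappa_j=\operatorname{tr}(\mathcal E_{\varphi\varphi}\Sigma_\psi).
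$$
3. **Decay of the boundary effect.** Let $T(j)=\sum_{k\ge j}J(k)$. As $j\to\infty$,
$$
\kappa_j=\kappa_\infty+2\,T(j)\operatorname{tr}(\mathcal E_{\varphi\psi}\Sigma_\varphi\Sigma_\psi)+o(T(j)).
$$

Call the tail *nondegenerate* if $\kappa_\infty>0$, and define the **primacy ratio** $\rho=\kappa_1/\kappa_\infty$. When $d=1$ and $\varphi$ depends on one token, this is formula (1).

**Corollary 5.3 (Primacy dichotomy).** In the setting of Theorem 5.2, let the tail be nondegenerate and put $S_N=\sum_{i=1}^N\Sigma_\psi^{1/2}\varphi_i$. Then

$$
\rho=\lim_{N\to\infty}\frac{\mathbb E\|S_N-\mathbb ES_N\|^2}{\sum_t\mathbb E\|S_N-E_{\{t\}}S_N\|^2}.\tag{4}
$$

If $j_n\to\infty$ and $J(n+1-j_n)/J(n)\to1$, then $L_n(1)/L_n(j_n)\to\rho$. If $J(k)=k^{-s}$, $j_n\to\infty$ and $j_n/n\to t\in[0,1)$, then

$$
L_n(1)/L_n(j_n)\to\rho\,(1-t)^{2s}.
$$

For independent tokens, the Efron–Stein inequality (Efron and Stein, 1981) says that the quotient in (4) is at most one. Primacy, in the sense $\rho>1$, is therefore the asymptotic failure of that inequality for $S_N$. For power laws, the trough below the first token then covers the relative positions $0<t<1-\rho^{-1/(2s)}$.

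**Corollary 5.4 (Dot-product sources have primacy).** Let $r=1$, let $U_0$ be arbitrary, and let $e:\mathcal V\to\mathbb R^d$ be any nonconstant embedding. Put

$$
U_k(a,b)=\beta k^{-s}\langle e(a),e(b)\rangle\qquad(k\ge1),
$$

with $\beta>0$ and $s>1$. Under Assumption 3.1, the tail is nondegenerate, $\rho>1$, and $\kappa_j-\kappa_\infty\sim c\,j^{1-s}$ with $c>0$. In particular, this holds for every $\beta$ if $s>2$, and for small $\beta$ if $1<s\le2$.

**Corollary 5.5 (Both signs occur).** Let $\mathcal V=\{\pm1\}$, $s>1$, and $U_k(w,w')=\beta k^{-s}f(w)f(w')$ for $k\ge1$. Let $\beta\downarrow0$.

1. Suppose $U_0$ defines the symmetric Markov chain with lag-one correlation $a\in(-1,1)$, and $f$ is the first token of its argument. Then $\rho\to(1+a^2)/(1-a)^2$.
2. Suppose $U_0=0$ and $f$ is the product of $r$ consecutive tokens. Then $\rho\to1/r$.

**Discussion.** The two examples show why the sign can go either way. With a persistent feature, interior tokens are redundant and the first token summarizes a run that extends outside the window. With a product feature, a token is informative only together with its neighbors, and the first token has lost some of them.

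## 6 Consequences for trained models

Let $f$ be any predictor with context length $n$ and positive output probabilities. Define its version without token $j$, and its influence, by

$$
f_{-j}=\mathbb E\bigl[f(\cdot\mid X_W)\mid X_{W\setminus j}\bigr],\qquad
\operatorname{Inf}_f(j)=\operatorname{loss}(f_{-j})-\operatorname{loss}(f).
$$

This is conditional feature removal in the sense of Covert et al. (2020).

**Proposition 6.1 (Transfer).** If $\operatorname{loss}(f)=h_n+\varepsilon$, then $L_n(j)-\varepsilon\le\operatorname{Inf}_f(j)\le L_n(j)$ for every $j$.

**Corollary 6.2 (Any architecture).** Suppose Assumptions 3.1 and 5.1 hold with $J(k)=k^{-s}$ and a nondegenerate tail. Let $j_n\to\infty$ with $j_n=o(n)$, and let $f_n$ be any predictors with positive outputs.

1. If $\operatorname{loss}(f_n)-h_n=o(n^{-2s})$, then $\operatorname{Inf}_{f_n}(1)/\operatorname{Inf}_{f_n}(j_n)\to\rho$.
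2. If $\rho>1$ and $\operatorname{Inf}_{f_n}(1)\le\operatorname{Inf}_{f_n}(j_n)$, then
$$
\operatorname{loss}(f_n)-h_n\ge\bigl(1-\rho^{-1}-o(1)\bigr)(h_{n-1}-h_n).
$$
3. Let $\rho>1$ and $\eta>0$. If $\operatorname{loss}(f_N)-\operatorname{loss}(f_{2N})\ge\eta(h_N-h_{2N})$ for large $N$, then
$$
\sum_{n=N+1}^{2N}\bigl(\operatorname{loss}(f_{n-1})-\operatorname{loss}(f_n)\bigr)
\ge(\eta\rho-o(1))\sum_{n=N+1}^{2N}\operatorname{Inf}_{f_n}(j_n).
$$

Part 3 does not require small excess loss. Each summand on its left is the cost of deleting the first token. Suppose a model gains a fraction $\eta>1/\rho$ of the optimal benefit from doubling its context. On average, deleting its first token then costs more than marginalizing token $j_n$.

## 7 Discussion and limitations

**Architecture and data.** The results do not contradict the rollout theory, and both mechanisms may act in a real model. They show that primacy in a trained model does not by itself identify an architectural cause. By Corollary 5.5, no rule that ignores the data can predict even the sign of the boundary bias of nearly optimal models.

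**Scope of the sources.** We do not claim that natural language satisfies our assumptions, and we report no experiments. The context is a window cut from stationary text. Mixing excludes long memory, and for $1<s\le2$ we verify it only at weak long-range coupling. The hypothesis of Corollary 6.2(1) is strong, since it concerns the scale of a single distant token.

**Measures of influence.** Theorem 4.1 concerns scalar attractive sources and the natural extension of their predictor to real inputs. The loss alone does not determine a network's gradients. Theorem 5.2 concerns single tokens, and does not address long passages or retrieval of a planted fact.

## 8 Conclusion

For mixing Gibbs sources with heavy-tailed interactions, the optimal influence of a distant token factorizes to leading order. One factor depends on its distance from the target, and the other on its distance from the start of the window. For nondegenerate tails, the boundary factor at the first token is the Efron–Stein ratio of the feature that carries the long-range dependence. This gives a baseline, determined by the text alone, against which architectural position bias can be measured.

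## Appendix overview

Appendix A.1 collects consequences of mixing, and Appendix A.2 verifies the mixing condition. Appendices A.3 and A.4 prove the finite-context and long-context theorems. Appendices A.5 and A.6 prove the remaining statements.

## A Proofs of theoretical results

Constants depend only on the source. Vector functions are treated coordinatewise. All single-site conditional probabilities are at least some $p_0>0$. The source therefore has full support, and almost sure identities between continuous functions hold everywhere.

### A.1 Consequences of mixing

In this subsection, functions are continuous with $\sum_i\delta_i(F)<\infty$. Put

$$
\Gamma_2=\Gamma*\Gamma,\qquad [F,G]=\sum_{i,k}\delta_i(F)\,\Gamma_2(i-k)\,\delta_k(G).
$$

**Lemma A.1 (Comparison and covariance).** For every $\Lambda\subseteq\mathbb Z$, the function $E_\Lambda F$ has a continuous version satisfying (2). For $\Lambda\subseteq\Lambda'$,

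$$
\|E_{\Lambda'}F-E_\Lambda F\|_\infty\le\sum_{u\in\Lambda'\setminus\Lambda}(\Gamma*\delta F)(u),\tag{5}
$$

$$
|\operatorname{Cov}_\Lambda(F,G)|\le[F,G].\tag{6}
$$

In (6), the coordinates outside $\Lambda$ may be frozen before computing oscillations. The Gibbs measure is unique.

*Proof.* A continuous function changes by at most the sum of its oscillations over the altered sites. For finite sets, (5) follows from this, (2), and $E_{\Lambda'}=E_{\Lambda'}E_\Lambda$.

Hence $E_{\Lambda\cap[-N,N]}F$ converges uniformly. The limit satisfies (2) and does not depend on the coordinates in $\Lambda$. By backward martingale convergence it is $E_\Lambda F$. The proof of (5) now applies to all sets, and $\Lambda=\mathbb Z$ gives uniqueness.

For (6), reveal the sites of $\Lambda$ one at a time. By (5), the martingale increment of $F$ at site $u$ is at most $(\Gamma*\delta F)(u)$ in absolute value. Orthogonality of increments bounds the covariance by $\sum_u(\Gamma*\delta F)(u)(\Gamma*\delta G)(u)=[F,G]$. Freezing the outside coordinates at their given values does not change the covariance. ∎

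**Lemma A.2 (Count increments).** For $j\in\Lambda$, define

$$
D^\varphi_{\Lambda,j}=\sum_i\bigl(E_{\Lambda\setminus j}\varphi_i-E_\Lambda\varphi_i\bigr).
$$

1. The series converges uniformly and is bounded uniformly in $\Lambda$ and $j$.
2. There is $\varepsilon_R\to0$ such that altering $\Lambda$ and the configuration only at distance more than $R$ from $j$ changes $D^\varphi_{\Lambda,j}$ by at most $\varepsilon_R$.
3. If $\Lambda=[j,\infty)$ or $\Lambda=(-\infty,j]$, then $\mathbb E[D^\varphi_{\Lambda,j}(D^\varphi_{\Lambda,j})^\top]=\Sigma_\varphi$.

*Proof.* By (5), the $i$th term is at most $C\sum_{t=0}^{r-1}\Gamma(j-i-t)$. This proves part 1.

For part 2, first discard the terms with $|i-j|$ large. For each of the finitely many remaining terms, (2) controls a change of configuration. Inequality (5) controls a change of $\Lambda$, by comparison with $\Lambda\cap[j-R,j+R]$.

For part 3, let $P_t=E_{(t,\infty)}-E_{[t,\infty)}$. These are mutually orthogonal projections, and $\varphi_0-\mathbb E\varphi_0=\sum_tP_t\varphi_0$ by (5). Stationarity and absolute convergence give

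$$
\Sigma_\varphi=\sum_{k,t}\mathbb E\bigl[P_t\varphi_0\,(P_t\varphi_k)^\top\bigr]
=\sum_{i,i'}\mathbb E\bigl[P_j\varphi_i\,(P_j\varphi_{i'})^\top\bigr].
$$

This is the claim for $[j,\infty)$. For the other half-line, use $P_t=E_{(-\infty,t)}-E_{(-\infty,t]}$. ∎

**Lemma A.3 (Changing one observed token).** Let $x,x'$ differ only at $u\notin\Lambda$, and let $F$ not depend on token $u$. Let $V$ be the resulting change in the terms of $H$ that involve both $u$ and $\Lambda$. View $V$ as a function of the tokens in $\Lambda$, with the others frozen. Then

$$
\bigl|E_\Lambda F(x')-E_\Lambda F(x)-\operatorname{Cov}_\Lambda(F,V)(x)\bigr|\le C\|V\|_\infty[F,V].
$$

*Proof.* The law given $x'$ is the law given $x$ reweighted by $e^V$. This is the definition for finite $\Lambda$, and it passes to the limit by Lemma A.1. The difference of expectations is therefore $\operatorname{Cov}_\Lambda(F,e^V)/E_\Lambda e^V$.

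Since $\|V\|_\infty\le C$, we have $|E_\Lambda e^V-1|\le C\|V\|_\infty$ and $\delta_k(e^V-V)\le C\|V\|_\infty\delta_k(V)$. Apply (6). ∎

### A.2 Proof of Proposition 3.2 (mixing)

Let $\iota(t)$ be the sum of the sup-norms of the terms of $H$ that involve both sites $0$ and $t$. The hypothesis gives $\sum_{t\ge1}t\,\iota(t)<\infty$.

Suppose two boundary conditions for a finite set $B$ differ only on a set $A$. The density ratio of the two laws on $B$ then lies between $e^{-z}$ and $e^z$, where

$$
z=4\sum_{a\in A,\ i\in B}\iota(a-i).
$$

The laws, and any of their marginals, can therefore be coupled to agree with probability at least $e^{-z}\ge1-z$. Put

$$
\eta_\ell=4\sum_{t>\ell}t\,\iota(t),\qquad\alpha=e^{-\eta_0}>0,
$$

so that $\eta_\ell\to0$.

**Step 1: couplings on a block.** Let $I$ be an interval of length $N$, let $B\subseteq I$, and change the boundary condition at one site $u\notin I$. We construct couplings that disagree at $i\in B$ with probability at most $c(u,i)$. These bounds will not depend on $B$ or on the boundary condition.

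If $u$ is at distance more than $M$ from $I$, use a maximal coupling and take $c(u,i)=4\sum_{i'\in I}\iota(u-i')$. The sum over all such $u$ and all $i\in I$ is at most $2N\eta_M$.

Otherwise, suppose $u$ is to the left of $I$; the other case is symmetric. Cut $(u,\infty)$ into segments of length $\ell$. Sample $B$ segment by segment, maximally coupling the two conditional marginals each time. Every segment agrees with conditional probability at least $\alpha$. If the preceding segment agrees, the conditional probability of disagreement is at most $\eta_\ell$.

The probability $p_k$ of disagreement in segment $k$ thus satisfies $p_{k+1}\le(1-\alpha)p_k+\eta_\ell$. So we can take $c(u,i)=(1-\alpha)^k+\eta_\ell/\alpha$ on that segment. Altogether,

$$
\sum_{u\notin I,\ i\in I}c(u,i)\le2N\eta_M+\frac{2M(\ell+N\eta_\ell)}{\alpha}.
$$

Choose $M$, then $\ell$, then $N$ large enough that this is less than $N/2$.

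Now add $\beta U'$, keeping these choices. Each law on $B$ moves by at most $CN\beta$ in total variation. This adds at most $CN\beta$ to $c(u,i)$ for each nearby $u$. For distant $u$, use the same formula with the new $\iota$, which adds at most $CN^2\beta$ in total. For $\beta\le\beta_0$ small, the bounds at $\beta_0$ remain valid and their sum is less than $N$.

**Step 2: from blocks to all sets.** The couplings give, for $u\notin I$,

$$
\delta_u(E_BF)\le\delta_u(F)+\sum_{i\in B}c(u,i)\,\delta_i(F).
$$

For $u\in I\setminus B$ the same bound holds with $c=1$, and for $u\in B$ the left side is zero. Define

$$
K(z)=\frac1N\sum_{i\in I,\ i+z\notin I}c(i+z,i),\qquad K'=K+\mathbf 1_{\{|z|<N\}},
$$

so that $\|K\|_1<1$.

Fix a finite nonempty $\Lambda$. Let $\mathcal T$ be the average of $E_{\Lambda\cap I'}$ over the $\nu$ translates $I'$ of $I$ that meet $\Lambda$. For each boundary condition, this is an irreducible aperiodic chain that preserves the Gibbs law. Hence $\mathcal T^kF\to E_\Lambda F$ pointwise.

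Put $v_k(u)=\delta_u(\mathcal T^kF)$ and $\tilde v_k=v_k\mathbf 1_\Lambda$. Each site of $\Lambda$ lies in $N$ translates, so

$$
v_{k+1}-v_k\le\frac N\nu\bigl(K*\tilde v_k-\tilde v_k\bigr)\ \text{ on }\Lambda,\qquad
v_{k+1}-v_k\le\frac N\nu\,K'*\tilde v_k\ \text{ off }\Lambda .
$$

Summing the first inequality shows that every partial sum $Z=\frac N\nu\sum_{k<k_0}\tilde v_k$ satisfies $Z\le v_0+K*Z$. Thus $Z\le\sum_{l\ge0}K^{*l}*v_0$. Summing the second inequality gives (2) with

$$
\Gamma=\mathbf 1_{\{0\}}+K'*\sum_{l\ge0}K^{*l}.
$$

This function is summable. Replace it by $\max\{\Gamma(z),\Gamma(-z)\}$ to make it even. ∎

### A.3 Proof of Theorem 4.1 (finite context)

We use the FKG inequality (Fortuin et al., 1971). On a finite product of ordered sets, a positive law with supermodular log-density gives increasing functions nonnegative covariance. This applies to our finite-volume conditional laws, and hence to their limits. In particular, $c_i\ge0$.

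Given all other tokens, $X_i$ has mean $\mu(\xi_i)$, where $\xi_i=\beta\sum_{k\ne i}J(|i-k|)X_k$. The derivative $\mu'$ is a single-site variance. On the bounded range of the field it lies in $[v_-,v_+]$, with $v_->0$ and $v_+=(\operatorname{diam}\mathcal V)^2/4$. Thus $c_{n+1}\ge v_-$, and $c_i\le v_+$ for all $i$.

For $i\le0$, we have $c_i=\operatorname{Cov}(Y,\mu(\xi_i)\mid x_W)$. Both $\mu(\xi_i)-v_-\xi_i$ and $v_+\xi_i-\mu(\xi_i)$ are increasing functions of the tokens. FKG gives

$$
v_-\beta\sum_{k\notin W,\,k\ne i}J(|i-k|)c_k\ \le\ c_i\ \le\ v_+\beta\sum_{k\notin W,\,k\ne i}J(|i-k|)c_k.\tag{7}
$$

**Part 1.** A positive summable log-convex sequence is strictly decreasing. By the arithmetic–geometric mean inequality, it is also strictly convex. Sums of log-convex sequences are log-convex, so (3) proves the claim.

For the remaining parts, put $\Delta J(t)=J(t)-J(t+1)$ and $Q=\sum_{k>n}J(k)c_k>0$. From (3),

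$$
\frac{g_j-g_{j+1}}\beta=\sum_{i\le0}\Delta J(j-i)\,c_i-\sum_{k>n}\Delta J(k-j-1)\,c_k.\tag{8}
$$

**Part 2.** By (7), $c_0\ge v_-\beta Q$. Since $q=1$, we have $\Delta J(k-2)=o(J(k))$. At $j=1$, expression (8) is therefore at least $(\Delta J(1)v_-\beta-o(1))Q$, which is positive for large $n$. At $j=n-1$, it is at most $v_+J(n-1)-v_-\Delta J(1)$, which is negative for large $n$.

**Part 3.** Let $P=\sum_{i\le0}c_i$, which is finite by (6). We have $\sum_{i\le0}J(k-i)\le J(k)/(1-q)$. Summing (7) gives

$$
P\le v_+\beta\Bigl(2\|J\|_1P+\frac Q{1-q}\Bigr).
$$

For small $\beta$, it follows that $P\le2v_+\beta Q/(1-q)$. At $j=1$, expression (8) is at most $J(1)P-(1-q)Q$, which is negative for small $\beta$. Convexity makes all later differences negative too.

**Part 4.** Let $\mathcal R=[n+1,\infty)$. Lemma A.3 and (6) give $\delta_u(E_{\mathcal R}Y)\le Cn^{-s}$ for $u\le0$. For $i\le0$, we have $c_i=\operatorname{Cov}_{W^c}(X_i,E_{\mathcal R}Y)$, so (6) gives $c_i\le Cn^{-s}$. The term $k=n+1$ in (7) gives $c_i\ge cn^{-s}$ for $-n\le i\le0$.

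By telescoping, the first sum in (8) is of order $n^{-s}j^{-s}$. The second is of order $(n-j)^{-s-1}$, because $c_{n+1}\ge v_-$ and $\sum_kc_k\le C$. Hence (8) is positive for $j\le c'n^{1/s}$ and negative for $j\ge C'n^{1/s}$. ∎

### A.4 Proof of Theorem 5.2 (long context)

Put

$$
\mathcal P=(-\infty,0],\qquad\mathcal L=\mathcal P\cup\{j\},\qquad\mathcal R=[n+1,\infty),\qquad\Lambda=\mathcal L\cup\mathcal R .
$$

Then $A_j=D^\varphi_{\mathcal L,j}$ and $B_n=D^\psi_{\mathcal R,n+1}$. Assumption 5.1 gives $\|U_k\|_\infty\le CJ(k)$ for $k\ge1$, and $J(k+t)/J(k)\to1$ for fixed $t$.

**Proof of part 1.** Fix $x$, and let $F=\mathbf 1\{X_j=x_j\}$ and $G=\mathbf 1\{X_{n+1}=x_{n+1}\}$. Then

$$
Z(x):=\frac{p(x_{n+1}\mid x_W)}{p(x_{n+1}\mid x_{W\setminus j})}-1
=\frac{\operatorname{Cov}_\Lambda(F,G)}{E_\Lambda F\;E_\Lambda G}.\tag{9}
$$

Freeze the tokens in $W\setminus j$, and put $g=E_{\mathcal R}G$. We have $\operatorname{Cov}_\Lambda(F,G)=\operatorname{Cov}_\Lambda(F,g)$. The plan is to show that near $j$, the function $g$ is approximately linear in the count of $\varphi$. All errors below are uniform in $x$ and $j$ as $m\to\infty$.

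*Step 1: changing one token on the left.* Let $\sigma,\sigma'$ agree with $x$ on $W\setminus j$ and differ from each other only at $u\in\mathcal L$. For $m>2r$, the function in Lemma A.3 for the set $\mathcal R$ is

$$
V=\sum_{i=u-r+1}^{u}\ \sum_{k\ge n+2-r}
\bigl[U_{k-i}(w_i(\sigma'),w_k)-U_{k-i}(w_i(\sigma),w_k)\bigr].
$$

Every index satisfies $k-i\ge m+1-r$. Hence $\sup_t\delta_t(V)\le CJ(m)$, and $\|V\|_\infty=o(1)$ by summability. Since $G$ depends on one token, $[G,V]\le CJ(m)$. Lemma A.3 gives, uniformly in $u$,

$$
g(\sigma')-g(\sigma)=\operatorname{Cov}_{\mathcal R}(G,V)(\sigma)+o(J(m))=O(J(m)).\tag{10}
$$

Now fix $R$ and suppose $|u-j|\le R$. For fixed $k-n$, the kernels in $V$ satisfy $U_{k-i}/J(m)\to\langle\varphi,\psi\rangle$. By (6), the contribution of index $k$ to $\operatorname{Cov}_{\mathcal R}(G,V)/J(m)$ is bounded by a fixed summable function of $k-n$. Dominated convergence gives

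$$
g(\sigma')-g(\sigma)=J(m)\Bigl(\Bigl\langle\sum_i\bigl(\varphi_i(\sigma')-\varphi_i(\sigma)\bigr),\,b(\sigma)\Bigr\rangle+o(1)\Bigr),\tag{11}
$$

where $b=\sum_k\operatorname{Cov}_{\mathcal R}(G,\psi_k)$.

The vector $b$ equals $E_{\mathcal R}G$ times $B_n$, with token $n+1$ set to $x_{n+1}$. The configurations $\sigma$ and $x$ agree on the $m-1$ sites preceding $\mathcal R$. By (2) and Lemma A.2(2), we may therefore replace $b(\sigma)$ in (11) by the constant vector

$$
b_*=E_{\mathcal R}G(x)\,B_n(x).
$$

*Step 2: taking the covariance with token $j$.* Define the remainder

$$
\zeta=g-J(m)\Bigl\langle\sum_{|i-j|\le R+r}\varphi_i,\ b_*\Bigr\rangle .
$$

For large $m$, it depends only on the tokens in $\mathcal L$. By (11), its oscillations are $o(J(m))$ within distance $R$ of $j$. By (10), all its other oscillations are at most $CJ(m)$, with $C$ independent of $R$. Thus (6) gives

$$
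|\operatorname{Cov}_\Lambda(F,\zeta)|\le J(m)\Bigl(o(1)+C\sum_{|t|>R}\Gamma_2(t)\Bigr).
$$

Also, $\sum_i\operatorname{Cov}_\Lambda(F,\varphi_i)$ converges uniformly by (6), and it equals $E_\Lambda F\cdot D^\varphi_{\Lambda,j}(x)$. Letting $m\to\infty$ and then $R\to\infty$, we obtain

$$
\operatorname{Cov}_\Lambda(F,G)=J(m)\Bigl(E_\Lambda F\;E_{\mathcal R}G\;\langle D^\varphi_{\Lambda,j},B_n\rangle+o(1)\Bigr).
$$

Lemma A.2(2) gives $D^\varphi_{\Lambda,j}=A_j+o(1)$, and (5) gives $E_{\mathcal R}G=E_\Lambda G+o(1)$. Both factors in the denominator of (9) are at least $p_0$. Hence

$$
Z=J(m)\bigl(\langle A_j,B_n\rangle+o(1)\bigr).
$$

Since $\log(1+Z)=Z+O(Z^2)$, part 1 follows.

**Proof of part 2.** Summing over the target shows that $\mathbb E[(1+Z)^{-1}]=1$. Therefore

$$
L_n(j)=\mathbb E\bigl[\log(1+Z)+(1+Z)^{-1}-1\bigr]=\tfrac12\mathbb EZ^2+O(J(m)^3).
$$

By Lemma A.2(2), $A_j$ and $B_n$ are uniformly approximated by bounded functions of windows of fixed size around $j$ and $n+1$. Apply (6) with $\Lambda=\mathbb Z$ to products of their coordinates. This gives

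$$
\mathbb E\langle A_j,B_n\rangle^2=\operatorname{tr}\bigl(\mathbb E[A_jA_j^\top]\,\mathbb E[B_nB_n^\top]\bigr)+o(1).
$$

Lemma A.2(3) gives $\mathbb E[B_nB_n^\top]=\Sigma_\psi$, which proves the formula for $L_n(j)$.

For $j=1$, the set $\mathcal L$ is a half-line. The same lemma then gives $\mathbb E[A_1A_1^\top]=\Sigma_\varphi$. As $j\to\infty$, Lemma A.2(2) gives $A_j=D^\varphi_{\{j\},j}+o(1)$, so $\mathbb E[A_jA_j^\top]\to\mathcal E_{\varphi\varphi}$.

**Proof of part 3.** Let $j>2r$, and let $x,x'$ differ only at $j$. Write $\Delta\varphi=\sum_i(\varphi_i(x')-\varphi_i(x))$, and define $\Delta\psi$ likewise. Since $E_{\mathcal L}\varphi_i$ does not depend on token $j$,

$$
A_j(x')-A_j(x)=\Delta\varphi+\sum_{i\le0}\bigl(E_{\mathcal P}\varphi_i(x')-E_{\mathcal P}\varphi_i(x)\bigr).\tag{12}
$$

Apply Lemma A.3 to the set $\mathcal P$ with $u=j$. Here

$$
V=\sum_{l\le0}J(j-l)\bigl(\langle\varphi_l,\Delta\psi\rangle+\epsilon_{j,l}(w_l)\bigr),\qquad\sup_l\|\epsilon_{j,l}\|_\infty\to0 .
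$$

Both $\|V\|_\infty$ and $\sum_t\delta_t(V)$ are $O(T(j))$. The errors in Lemma A.3 therefore sum over $i$ to $O(T(j)^2)$. Using (6) for the terms $\epsilon_{j,l}$, the last sum in (12) equals

$$
\sum_{l\le0}J(j-l)\sum_{i\le0}\operatorname{Cov}_{\mathcal P}(\varphi_i,\varphi_l)\,\Delta\psi+o(T(j)).
$$

By (5) and (6), the inner sum is bounded and tends uniformly to $\Sigma_\varphi$ as $l\to-\infty$. Assumption 5.1 implies $J(j)=o(T(j))$, so any fixed number of values of $l$ contributes $o(T(j))$. Consequently,

$$
A_j(x')-A_j(x)=\Delta\varphi+T(j)\Sigma_\varphi\Delta\psi+o(T(j)).
$$

Averaging over token $j$ gives

$$
A_j-E_{\{j\}}A_j=D^\varphi_{\{j\},j}+T(j)\,\Sigma_\varphi D^\psi_{\{j\},j}+o(T(j)).
$$

The function $A_j$ is bounded, does not depend on the tokens in $\mathcal P$, and satisfies $E_{\mathcal L}A_j=0$. Changing all tokens in $\mathcal P$ moves the single-site law at $j$ by $O(T(j))$ in total variation. Hence $E_{\{j\}}A_j=O(T(j))$. This term is orthogonal to $A_j-E_{\{j\}}A_j$, so

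$$
\mathbb E[A_jA_j^\top]=\mathcal E_{\varphi\varphi}+T(j)\bigl(\mathcal E_{\varphi\psi}\Sigma_\varphi+\Sigma_\varphi\mathcal E_{\varphi\psi}^\top\bigr)+o(T(j)).
$$

Multiply by $\Sigma_\psi$ and take the trace. ∎

### A.5 Proofs of Corollaries 5.3–5.5

*Proof of Corollary 5.3.* Covariances are summable, so the numerator of (4) is $N\kappa_1+o(N)$. In the denominator, every term with $r\le t\le N$ equals $\kappa_\infty$. Only boundedly many other terms are nonzero, and they are bounded. This proves (4). The limits of the influence ratios follow from Theorem 5.2(2). ∎

*Proof of Corollary 5.4.* We use reflection positivity (Fröhlich et al., 1978). Write $k^{-s}=\int_0^1\lambda^{k-1}\mu(d\lambda)$, where $\mu$ has density proportional to $(\log1/\lambda)^{s-1}$.

Consider the source on $[1-N,N]$ with free ends, and the reflection $t\mapsto1-t$. The interaction between the two halves is

$$
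\beta\int_0^1\Bigl\langle\sum_{i=1}^N\lambda^{i-1}e(x_i),\ \sum_{k=1}^N\lambda^{k-1}e(x_{1-k})\Bigr\rangle\,\mu(d\lambda).
$$

This is a positive semidefinite kernel in the right half and the reflected left half. So is its exponential. The two halves carry identical internal weights, so every function of the right half has nonnegative expected product with its reflection. By uniqueness, this property passes to the source as $N\to\infty$.

Fix a vector $v$, and let $\gamma$ be the autocovariance of $\langle v,e(X_t)\rangle$. The Hankel matrix $(\gamma(i+k-1))_{i,k\ge1}$ is then positive semidefinite. By Hamburger's moment theorem, $\gamma(k)=\int\lambda^{k-1}\nu(d\lambda)$ for $k\ge1$, with $\nu\ge0$. Since $\gamma$ is bounded, $\nu$ is supported in $[-1,1]$. Hence

$$
\sum_{k\ge1}\gamma(k)=\lim_{z\uparrow1}\int\frac{\nu(d\lambda)}{1-z\lambda}\ge0 .
$$

Write $\Sigma=\Sigma_e$ and $\mathcal E=\mathcal E_{ee}$. We have shown that

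$$
\Sigma\succeq\operatorname{Cov}(e(X_0))=\mathcal E+\operatorname{Cov}\bigl(E_{\{0\}}e(X_0)\bigr).
$$

Choose tokens $a,a'$ with $e(a)\ne e(a')$. Switching $X_1$ between them moves the field at site $0$ along $e(a)-e(a')$. The single-site log-partition function is strictly convex in that direction. So $E_{\{0\}}e(X_0)$ is nonconstant, and $\Sigma-\mathcal E$ is positive semidefinite and nonzero. Also $\mathcal E\ne0$, because all single-site probabilities are positive.

Take $\varphi=\beta e$ and $\psi=e$. Then

$$
\begin{aligned}
\kappa_\infty&=\beta^2\operatorname{tr}(\mathcal E\Sigma)\ge\beta^2\operatorname{tr}(\mathcal E^2)>0,\\
\kappa_1-\kappa_\infty&=\beta^2\operatorname{tr}\bigl((\Sigma-\mathcal E)\Sigma\bigr)\ge\beta^2\operatorname{tr}\bigl((\Sigma-\mathcal E)^2\bigr)>0 .
\end{aligned}
$$

The trace in Theorem 5.2(3) is $\beta^3\operatorname{tr}(\Sigma\mathcal E\Sigma)$. It is positive because $\mathcal E\Sigma\ne0$. Finally, $T(j)\sim j^{1-s}/(s-1)$, and Proposition 3.2 gives the stated ranges of $\beta$. ∎

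*Proof of Corollary 5.5.* Proposition 3.2 gives a common $\Gamma$ for small $\beta$. As $\beta\downarrow0$, the finite-volume conditional laws converge uniformly to those at $\beta=0$. By (5), expectations of local functions converge. Then (6) shows that $\Sigma_f$ converges, and $\mathcal E_{ff}$ converges as well. The limits computed below are positive, so it suffices to evaluate $\rho=\Sigma_f/\mathcal E_{ff}$ at $\beta=0$.

For the Markov chain, $\Sigma_f=(1+a)/(1-a)$. Also $E_{\{0\}}X_0=a(X_{-1}+X_1)/(1+a^2)$, which gives $\mathcal E_{ff}=(1-a^2)/(1+a^2)$.

For independent signs, the products $f(w_i)$ are orthonormal, so $\Sigma_f=1$. Exactly $r$ of them contain site $0$, and each of these has conditional mean zero given the other sites. Hence $\mathcal E_{ff}=r$. ∎

### A.6 Proofs of Section 6 (trained models)

*Proof of Proposition 6.1.* Let $p_{-j}=p(\cdot\mid X_{W\setminus j})$. Then

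$$
\operatorname{loss}(f_{-j})=h_n+L_n(j)+\mathbb E\,\mathrm{KL}(p_{-j}\,\|\,f_{-j}).
$$

The pair $(p_{-j},f_{-j})$ is a conditional average of the pair $(p,f)$. By joint convexity of relative entropy, the last term lies between $0$ and $\mathbb E\,\mathrm{KL}(p\,\|\,f)=\varepsilon$. Subtract $\operatorname{loss}(f)=h_n+\varepsilon$. ∎

*Proof of Corollary 6.2.* Theorem 5.2 gives

$$
L_n(j_n)\sim\tfrac12\kappa_\infty n^{-2s},\qquad h_{n-1}-h_n=L_n(1)=(\rho+o(1))L_n(j_n).
$$

Part 1 now follows from Proposition 6.1.

Under the hypothesis of part 2, the same proposition gives $L_n(1)-\varepsilon\le L_n(j_n)$, where $\varepsilon$ is the excess loss. Rearranging proves the claim.

In part 3, the left side telescopes to $\operatorname{loss}(f_N)-\operatorname{loss}(f_{2N})$. By hypothesis this is at least

$$
\eta\sum_{n=N+1}^{2N}L_n(1)=(\eta\rho+o(1))\sum_{n=N+1}^{2N}L_n(j_n).
$$

Finally, $L_n(j_n)\ge\operatorname{Inf}_{f_n}(j_n)$ by Proposition 6.1. ∎
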